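# Failure of Semismoothness and of the Algebraic Criterion for Strong Stability on Indecomposable Nonsymmetric Divisible Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsumoto characterized strong stability of stationary solutions of programs with an abstract convex constraint $x\in K$, assuming that the Euclidean projector $\rho_K$ is semismooth and that a regular boundary condition holds. He also asserted that $\rho_K$ is semismooth for every closed convex cone. We test these results on cones $K\subset\mathbf R^n$ that are divisible, indecomposable and not symmetric. Such cones exist for every $n\ge3$. First, we prove that almost every boundary point of a compact base of such a cone is extreme and has all its principal curvatures equal to zero. Secondly, we prove that $\rho_K$ is semismooth only at $0$ and in the interiors of $K$ and of its polar, which is the smallest set possible for a cone. Thus semismoothness at a single other point forces an indecomposable divisible cone to be symmetric. Thirdly, on the nonsymmetric cones the algebraic criterion fails at every stationary solution on $\partial K$ of every program with at least two equations, although such solutions can be strongly stable under the linear independence constraint qualification.

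**Key words.** Strong stability, Semismooth map, Euclidean projector, B-subderivative, Divisible cone, Principal curvature, Macbeath region

## 1 Introduction.

Let $K\subset \mathbf R^n$ be a closed convex cone, and let $f,h_1,\dots,h_\ell$ be $C^2$ functions. We consider the program

$$\mathbf{Pro}(f,h;K):\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in K,\quad h(x)=0 .$$

A stationary solution is strongly stable, in the sense of Kojima [13], if it persists uniquely and continuously under $C^2$-small changes of $(f,h)$.

Matsumoto [16, Theorem 4.6] expressed this property by the signs of the determinants in a B-subderivative. Besides a constraint qualification, he assumed that $\rho_K$ is semismooth and that $K$ satisfies a regular boundary condition. Both assumptions hold for polyhedral cones and for the positive semidefinite cone. Proposition 3.19 of [16] derives semismoothness from invariance under dilations alone. We ask how much regularity the automorphisms of a cone really provide.

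Symmetric cones have a transitive automorphism group. They are also *divisible*: a discrete group acts cocompactly on the rays of their interior. Our main result concerns the other indecomposable divisible cones. For each of them, with $K^\circ$ the polar cone,

$$\rho_K\text{ is semismooth at }x\iff x\in\operatorname{int}K\cup\operatorname{int}K^\circ\cup\{0\}.$$

So Proposition 3.19 of [16] fails for these cones at every point where it can fail. Theorem 4.6 of [16] is not contradicted, but we show that its conclusion extends to none of them.

Irregular projectors are known. Kruskal [14] and Shapiro [18] constructed projectors that are not directionally differentiable, and Zamfirescu [19] studied nondifferentiability for Baire typical convex bodies. Chen, Ma and Sun [7] showed that slices of the semidefinite cone admit no common positive order of semismoothness. Ma and Sun [15] separated the Aubin property from strong regularity on a semialgebraic convex set. The sets in [7] and [15] still have semismooth projectors, by [6]. Our result is a rigidity theorem: within a classical family of cones, regularity at one point implies symmetry.

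The closest geometric results are the following. Benzécri [4] showed that a divisible convex body with one boundary point of nondegenerate curvature is an ellipsoid; see [1], [8] and [11] for the strictly convex case. For the other divisible bodies, this makes one principal curvature vanish almost everywhere. For a base of our cones we prove that all $n-2$ of them vanish, which to our knowledge is new for $n\ge4$. Blayac [5], using Zimmer's rank rigidity theorem [20], proved that the extreme points of such a base are dense in its boundary. We use his theorem and strengthen it to full measure. We assume neither strict convexity nor smoothness. The rescaling method is Benzécri's, and the comparison of overlapping Macbeath regions comes from Ewald, Larman and Rogers [9].

In section 2,

- we give the definitions and state the known facts that we use.

In section 3,

- we construct blow-ups of a base of $K$ in which prescribed sets of small measure become negligible.

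In section 4, for indecomposable nonsymmetric divisible cones,

- we prove that almost every boundary point of the base is extreme and flat; and
- we prove that normals at smooth points approximate all normals.

In section 5, for the same cones,

- we find the least and greatest elements of $\partial_B\rho_K(x)$ outside $K\cup K^\circ$; and
- we deduce the results on semismoothness and strong stability.

## 2 Preliminaries.

We use the following notation.

- $\sigma_K(x)$: the normal cone of a convex set $K$ at $x$. A boundary point is *smooth* if this cone is a ray.
- $\mathbf RA$: the linear span of a set $A$.
- $|A|$: the Lebesgue measure of $A$ in the space under discussion. The space $\{0\}$ has measure one.
- $x^+=\rho_K(x)$ and $x^-=x-x^+$. For a cone, $x^-=\rho_{K^\circ}(x)$ and $x^+\perp x^-$.

Sets converge in the sense of Painlevé and Kuratowski; see [17, Chapter 4].

**Definition 2.1.** For a locally Lipschitz map $F$, the B-subderivative $\partial_BF(x)$ is the set of limits of $DF(x_k)$, where $x_k\to x$ through points of differentiability. Following [10] and [16], $F$ is *semismooth* at $\bar x$ if

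$$F(x)-F(\bar x)-C(x-\bar x)=o(\|x-\bar x\|)\qquad(x\to\bar x,\ C\in\partial_BF(x)).$$

Directional differentiability is not required, so our negative results also cover the usual, stronger notion.

**Definition 2.2.** A *stationary point* of $\mathbf{Pro}(f,h;K)$ is a zero $(x,\lambda)$ of

$$\psi(x,\lambda)=\big(\nabla f(x^+)+Dh(x^+)^T\lambda+x^-,\ h(x^+)\big),$$

and $x^+$ is then a *stationary solution*. It is *strongly stable* if there is a closed ball $U$ centred at $x^+$ such that every $(f',h')$ sufficiently close to $(f,h)$ in $C^2(U)$ has exactly one stationary solution in $U$, and this solution tends to $x^+$ as $(f',h')\to(f,h)$.

The criterion of [16] is the *coherent orientation property*: the determinants of all matrices in $\partial_B\psi(x,\lambda)$ have one nonzero sign, equal to the local degree of $\psi$. It is established there for locally isolated solutions, under semismoothness and the next two conditions.

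**Condition 2.3** (LICQ). $Dh(x)$ has rank $\ell$ everywhere, and $\operatorname{range}Dh(x)^T\cap\mathbf R\sigma_K(x)=\{0\}$ at each feasible $x$.

**Condition 2.4** (regular boundary condition). $\ker C\subset\mathbf R\sigma_K(x^+)$ for all $x$ and all $C\in\partial_B\rho_K(x)$.

For $x^+\neq0$ and for $x^-\ne0$, respectively, put

$$P_{\min}(x)=\frac{x^+(x^+)^T}{\|x^+\|^2},\qquad P_{\max}(x)=I-\frac{x^-(x^-)^T}{\|x^-\|^2}.$$

**Remark 2.5.** For any closed convex cone, each $C\in\partial_B\rho_K(x)$ is symmetric and satisfies $0\preceq C\preceq I$, $Cx^+=x^+$ and $Cx^-=0$. Hence $P_{\min}(x)\preceq C\preceq P_{\max}(x)$ for $x\notin K\cup K^\circ$.

The resulting identity $Cx=\rho_K(x)$, noted in [16], gives semismoothness at $0$. On $\operatorname{int}K$ and on $\operatorname{int}K^\circ$ the projector is linear. At other points, Propositions 3.17 and 3.19 of [16] combine this identity with upper semicontinuity of $\partial_B\rho_K$. That argument shows that the remainder in Definition 2.1 is $o(1)$, but not that it is $o(\|x-\bar x\|)$.

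**Definition 2.6.** A closed convex cone is *proper* if it has interior points and contains no line. Let $K$ be proper, and let $\operatorname{Aut}(K)$ be its linear automorphism group.

(i) $K$ is *divisible* if a discrete subgroup of $\operatorname{Aut}(K)/\mathbf R_{>0}$ acts cocompactly on $\operatorname{int}K/\mathbf R_{>0}$.

(ii) $K$ is *indecomposable* if it is not a sum of two nonzero cones lying in complementary subspaces.

(iii) $K$ is *symmetric* if $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}K$ and $K$ is self-dual for some inner product.

We call $K$ *exotic* if it is divisible, indecomposable and not symmetric. This forces $n\ge3$.

**Fact 2.7.** *Let $K$ be exotic.*

(i) *([4]) A proper cone that is a limit of cones $g_jK$, with $g_j\in GL(n)$, is linearly isomorphic to $K$.*

(ii) *([2]; see [5, §1.1]) The group $\operatorname{Aut}(K)/\mathbf R_{>0}$ is discrete.*

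(iii) *([5, §1.2 and Corollary 1.4]) The union of the extreme rays of $K$ is dense in $\partial K$.*

(iv) *(see [1]) $K^\circ$ is divisible, and hence exotic.*

**Remark 2.8.** Exotic cones exist for every $n\ge3$, and some have bases that are neither smooth nor strictly convex [3]. The first examples are due to Kac and Vinberg [12]. For one of them, take

$$A=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-2&-1&2\end{pmatrix}.$$

The cone is the closure of the union of the images of $\{x:Ax\ge0\}$ under the group generated by the three reflections $x\mapsto x-(Ax)_ie_i$.

## 3 Macbeath Regions and Blow-ups of a Base.

In sections 3 and 4, $K$ is exotic and $d=n-1\ge2$. After a rotation,

$$K=\{t(b,1):t\ge0,\ b\in\Omega\},$$

where $\Omega\subset\mathbf R^d$ is compact and convex with nonempty interior. For $q\in\Omega$ and $\lambda>0$, define

$$M(q)=(\Omega-q)\cap(q-\Omega),\qquad R_\lambda(q)=\Big\{x:\ q-\frac{x-q}{\lambda}\in\Omega,\ \ x+\frac{x-q}{\lambda}\in\Omega\Big\}.$$

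The set $M(q)$ is the Macbeath region of $q$, translated to the origin. It is upper semicontinuous in $q$, and it equals $\{0\}$ exactly when $q$ is extreme.

**Lemma 3.1.** *Let $q_j\in\operatorname{int}\Omega$ and $A_j\in GL(d)$. Suppose that the sets $A_jM(q_j)$ lie between two fixed balls centred at $0$. Then a subsequence of $D_j=A_j(\Omega-q_j)$ converges to a closed convex set $D$ with $0\in\operatorname{int}D$, and:*

(i) *$D$ contains no line;*

(ii) *the extreme points of $D$ are dense in $\partial D$;*

(iii) *the group of affine automorphisms of $D$ is discrete.*

*Proof:* A convergent subsequence exists by the selection theorem. By convexity, each compact subset of $\operatorname{int}D$ lies in $\operatorname{int}D_j$ for large $j$. If $D$ contained a line, the parallel line through $0$ would lie in $\operatorname{int}D$. This contradicts the uniform boundedness of $D_j\cap(-D_j)=A_jM(q_j)$.

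The cone over $D_j\times\{1\}$ is a linear copy of $K$, and it is the epigraph of the gauge of $D_j$. These gauges converge locally uniformly to the gauge of $D$, whose epigraph $K'$ is proper by (i). By Fact 2.7(i), $K'$ is isomorphic to $K$. Since $D$ is the section of $K'$ at height one, Fact 2.7(iii) gives (ii), and Fact 2.7(ii) gives (iii). ∎

**Lemma 3.2.** *Let $q\in\Omega$ and $x\in R_\lambda(q)$. Then*

$$q\in R_\lambda(x),\qquad x-q\in\lambda M(q),\qquad M(q)\subset(1+\lambda)M(x).$$

*Moreover, $\varphi(x)\le(1+\lambda)\varphi(q)$ for every concave function $\varphi\ge0$ on $\Omega$.*

*Proof:* The definition is symmetric in $x$ and $q$. Put $r=x+(x-q)/\lambda\in\Omega$. The point $q+(x-q)/\lambda$ lies between $q$ and $r$, which gives the second assertion. The identity $x=(q+\lambda r)/(1+\lambda)$ gives the third, and also $\varphi(q)\le(1+\lambda)\varphi(x)$. Now exchange $x$ and $q$. ∎

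**Definition 3.3.** Let $\mathbf R^d=L\oplus W$ be an orthogonal splitting with $m=\dim W\ge1$. Let $\pi$ be the projection onto $L$, and write $E_y=E\cap\pi^{-1}(y)$ for the fibres of a set $E$. A *sharp chart of order $m$* consists of such a splitting, an open ball $Y\subset L$, a ball $Z\subset W$ with $Y+Z\subset\Omega$, a unit vector $\xi\in W$, a number $c>0$, and points $p(y)\in\Omega_y$ such that

$$\langle\xi,x-p(y)\rangle\ge c\,\|x-p(y)\|\qquad(y\in Y,\ x\in\Omega_y).\tag{1}$$

The fibres $\Omega_y$ vary continuously over $\operatorname{int}\pi\Omega$, so $p$ is continuous. The function

$$\varphi(x)=\langle\xi,x\rangle-\min\{\langle\xi,x'\rangle:x'\in\Omega_{\pi x}\}$$

is concave and nonnegative on $\Omega$.

Every boundary point has a neighbourhood in $\partial\Omega$ of the form $p(Y)$, for a chart of order one. Indeed, let $\xi$ point from it towards an interior point, and take $Y$ small. In such a chart $p(y)=y+u(y)\xi$ with $u$ convex.

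Given a sharp chart and a compact set $S\subset Y$ with $|S|>0$, let $Z'$ be the ball concentric with $Z$ of half the radius. For $0<s<1$ put

$$Q(s)=\{(1-s)p(y)+s(y+w):y\in S,\ w\in Z'\}\subset\operatorname{int}\Omega.$$

In the next proposition the scales $s_j$ are arbitrary. This lets us choose them after the sets $G_j$.

**Proposition 3.4.** *Let $G_j\subset Y$ be measurable with $|Y\setminus G_j|\le2^{-j}$, and let $s_j\in(0,1)$. There exist $q_j\in Q(s_j)$ and maps $A_j$ as in Lemma 3.1 such that*

$$A_jw=w/s_j\quad(w\in W),\qquad\|A_j^{-1}\|=O(\operatorname{diam}M(q_j)).\tag{2}$$

*Put $T_jx=A_j(x-q_j)$, and pass to a subsequence with $T_j\Omega\to D$. For each $X\in\operatorname{int}D$ there are $x_j\in\Omega$ with $T_jx_j\to X$ such that, writing $y_j=\pi x_j$ and $\eta=\pi X$, the following hold.*

(i) *If $X$ lies in a sufficiently small fixed ball about $0$, then $x_j\in R_1(q_j)$ and $y_j\in G_j$ for large $j$.*

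(ii) *If $\operatorname{diam}M(q_j)\to0$, then $y_j\in G_j$ for large $j$, whatever $X$ is.*

(iii) *In either case, $T_j\Omega_{y_j}\to D_\eta$, and $T_jp(y_j)$ converges to the unique point $P(\eta)\in D_\eta$ satisfying*

$$\langle\xi,X'-P(\eta)\rangle\ge c\,\|X'-P(\eta)\|\qquad(X'\in D_\eta).\tag{3}$$

*Proof:* Constants $C$ are independent of $j$. Let $N_j=\pi^{-1}(Y\setminus G_j)$.

Suppose that $q\in Q(s_j)$ and $x\in R_j(q)\cap N_j$. Since $\varphi(q)\le Cs_j$, Lemma 3.2 gives $\varphi(x)\le Cjs_j$. By (1), all such $x$ lie in one subset of $\operatorname{int}\Omega$ of volume at most $C(js_j)^m2^{-j}$. For fixed $x$, Lemma 3.2 also shows that $q\in x+jM(x)$ and $|M(q)|\ge(1+j)^{-d}|M(x)|$. Fubini's theorem therefore gives

$$\int_{Q(s_j)}\frac{|R_j(q)\cap N_j|}{|M(q)|}\,dq\le Cj^d(1+j)^d(js_j)^m2^{-j}.$$

Since $|Q(s_j)|=|S|\,|Z'|\,s_j^m$, we can choose $q_j\in Q(s_j)$ with

$$|R_j(q_j)\cap N_j|\,/\,|M(q_j)|\to0.\tag{4}$$

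The section $M(q_j)\cap W$ contains a ball of radius $s_j/C$, by the definition of $Q(s_j)$. It lies in a ball of radius $Cs_j$, by (1) and because $\varphi\le2\varphi(q_j)$ on $q_j+M(q_j)$.

By John's theorem there is a Euclidean norm $\|\cdot\|_j$ within a factor $\sqrt d$ of the norm with unit ball $M(q_j)$. Define $A_j$ to be $1/s_j$ on $W$. On the $\|\cdot\|_j$-orthogonal complement of $W$, let it be an isometry from the norm $\|\cdot\|_j$ onto $L$ with its usual norm. Then $\|A_jx\|$ is uniformly comparable to $\|x\|_j$. This gives the hypothesis of Lemma 3.1, and (2).

Every compact subset of $\operatorname{int}D$ lies in $T_jR_j(q_j)$ for large $j$. By (4), the volume of $T_j(R_j(q_j)\cap N_j)$ tends to zero. Hence each $X\in\operatorname{int}D$ is a limit of points $T_jx_j$ with $x_j\in\Omega\setminus N_j$.

In both (i) and (ii), the bound in (2) and the compactness of $S$ give $y_j\in Y$ for large $j$, so $y_j\in G_j$. If $X$ is small, then $-T_jx_j$ and $2T_jx_j$ lie in $D_j$, which means that $x_j\in R_1(q_j)$.

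For (iii), the fibres converge because $D_\eta$ meets $\operatorname{int}D$. There is a fixed $\lambda$, depending on $X$, such that $x_j\in R_\lambda(q_j)$ for large $j$. Thus $\varphi(x_j)=O(s_j)$, and $T_jp(y_j)$ is bounded by (1) and (2). Each of its cluster points lies in $D_\eta$ and satisfies (3). At most one point can do so. ∎

## 4 Extreme Points, Curvature and Normals of the Boundary.

"Almost every" on $\partial\Omega$ refers to surface measure.

**Theorem 4.1.** *If $K$ is exotic, almost every point of $\partial\Omega$ is extreme.*

*Proof:* Take a chart of order one, and let $\delta(y)=\operatorname{diam}M(p(y))$. This function is upper semicontinuous. Suppose that $\delta\ge\delta_0>0$ on a compact set $S\subset Y$ of positive measure. By Lusin's theorem, choose compact sets $G_j\subset Y$ with $|Y\setminus G_j|\le2^{-j}$ such that $\delta|G_j$ is continuous.

For each $j$ and all sufficiently small $s$, we claim that

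$$q\in Q(s),\quad x\in R_1(q),\quad\pi x\in G_j\quad\Longrightarrow\quad\delta(\pi x)>\delta_0/3.\tag{5}$$

Otherwise, let $s\to0$ and take limits. We obtain $y\in S$ and $x\in R_1(p(y))$ with $\pi x\in G_j$ and $\delta(\pi x)\le\delta_0/3$. Lemma 3.2 gives $\varphi(x)=0$, so $x=p(\pi x)$. It also gives $M(p(y))\subset2M(x)$, so $\delta(\pi x)\ge\delta_0/2$. This contradiction proves the claim.

Apply Proposition 3.4 with scales $s_j$ satisfying (5). For $X$ near $0$, the point $p(y_j)$ is the midpoint of a segment in $\Omega$ of length at least $\delta_0/3$. The maps $A_j^{-1}$ are bounded, so the images of these segments have lengths bounded below. Hence $P(\eta)$ is not extreme in $D$ for any $\eta$ near $0$.

Since $W$ is a line and $0\in\operatorname{int}D$, these points $P(\eta)$ fill a neighbourhood of $P(0)$ in $\partial D$. This contradicts Lemma 3.1(ii). ∎

Call $b\in\partial\Omega$ *flat* if it has a supporting hyperplane $H$ such that $\operatorname{dist}(b',\Omega)=o(\|b'-b\|^2)$ as $b'\to b$ in $H$. Equivalently, the boundary has a second order expansion at $b$ in which all principal curvatures vanish.

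**Theorem 4.2.** *If $K$ is exotic, almost every point of $\partial\Omega$ is flat.*

*Proof:* Take a chart of order one, with $p(y)=y+u(y)\xi$. By Alexandrov's theorem, $u$ has a second order Taylor expansion almost everywhere. Suppose that its Hessian is nonzero on a set of positive measure. Then for some unit vector $a\in L$, the limit

$$\kappa(y)=\lim_{t\to0}\frac{u(y+ta)-u(y)-tDu(y)a}{t^2},\tag{6}$$

which exists almost everywhere, is positive on a set of positive measure.

By Theorem 4.1 and the theorems of Lusin and Egorov, there is a compact set $S\subset Y$ with $|S|>0$ on which $p(y)$ is extreme, $\kappa$ is continuous and positive, and the convergence in (6) is uniform. Likewise, choose compact sets $G_j\subset Y$ with $|Y\setminus G_j|\le2^{-j}$ on which $\kappa$ is continuous and (6) is uniform. We may replace $G_j$ by $G_j\cup S$.

Choose $\varepsilon_j\in(0,1)$ such that $\kappa$ differs by at most $1/j$ at points of $G_j$ within distance $\varepsilon_j$. Since $p(S)$ is a compact set of extreme points, $\operatorname{diam}M(q)\to0$ uniformly for $q\in Q(s)$ as $s\to0$. We can therefore choose $s_j$ so small that:

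- $\operatorname{diam}M(q)\le\varepsilon_j/j$ for all $q\in Q(s_j)$;
- for $y\in G_j$ and $0<|t|\le j\sqrt{s_j}$, we have $y+ta\in Y$, and the quotient in (6) is within $1/j$ of $\kappa(y)$.

Apply Proposition 3.4, and pass to a subsequence with $\kappa(\pi q_j)\to\kappa_0>0$.

Fix any $X\in\operatorname{int}D$. By (2), $\|y_j-\pi q_j\|\le\varepsilon_j$ for large $j$, so $\kappa(y_j)\to\kappa_0$. Consequently, for each $t\in\mathbf R$,

$$T_j\,p(y_j+t\sqrt{s_j}\,a)=P(\eta)+t\tau_j+\kappa_0t^2\xi+o(1),\tag{7}$$

where

$$\tau_j=\sqrt{s_j}\,A_j\big(a+(Du(y_j)a)\,\xi\big).$$

The points (7) with $t=\pm1$ lie in $D_j$ and have a bounded midpoint. Since $D$ contains no line, $\tau_j$ is bounded.

The vectors $\pi\tau_j=\sqrt{s_j}\,\pi A_ja$ do not depend on $X$. Pass to one subsequence along which they converge, say to $\alpha\in L$. For each $\eta\in\operatorname{int}\pi D$, a further limit in (7) now gives a curve

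$$P(\eta)+t(\alpha+\beta(\eta)\xi)+\kappa_0t^2\xi\in\partial D\qquad(t\in\mathbf R)$$

for some number $\beta(\eta)$.

In particular $\xi$ is a recession direction of $D$. As $D$ contains no line, it is the epigraph of a proper convex function $g$ on $L$. Each fibre over $\operatorname{int}\pi D$ contains exactly one boundary point, so $\alpha\ne0$. The open convex set $\operatorname{int}\pi D$ is invariant under translation by $\mathbf R\alpha$, and on it

$$g(\eta+t\alpha)=g(\eta)+t\beta(\eta)+\kappa_0t^2 .$$

Thus $g+t\beta$ is convex for every real $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $\beta$ is affine. The invertible affine maps

$$\eta+r\xi\ \longmapsto\ \eta+t\alpha+\big(r+t\beta(\eta)+\kappa_0t^2\big)\xi$$

therefore map $\operatorname{int}D$ onto itself, and so preserve $D$. They differ from the identity for $t\neq0$ and tend to it as $t\to0$. This contradicts Lemma 3.1(iii). ∎

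Theorem 4.2 is not yet enough to control the projector. An open set can project into a null subset of the boundary, as it does at the edges of a polytope. The next theorem excludes this behaviour.

**Theorem 4.3.** *If $K$ is exotic, the points $x$ for which $\rho_\Omega(x)$ is a smooth boundary point are dense in $\mathbf R^d\setminus\Omega$.*

*Proof:* The intersection of $\sigma_\Omega(\rho_\Omega(x))$ with the closed unit ball is upper semicontinuous in $x$. It is therefore continuous at a dense set of points [17, Theorem 5.55]. Let $x_0\notin\Omega$ be one of them, and put

$$p_0=\rho_\Omega(x_0),\qquad W=\mathbf R\sigma_\Omega(p_0),\qquad L=W^\perp,\qquad y_0=\pi p_0 .$$

We assume $\dim W\ge2$ and derive a contradiction.

We first construct a sharp chart. No nonzero vector of $L$ is normal at $p_0$, so $y_0\in\operatorname{int}\pi\Omega$. For $y$ near $y_0$, let $p(y)$ be the point of $\Omega_y$ nearest to $x_0$. Then $p(y)\to p_0$ as $y\to y_0$. Since $\Omega_y$ meets $\operatorname{int}\Omega$, there is a multiplier $l(y)\in L$ with

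$$x_0+l(y)-p(y)\in\sigma_\Omega(p(y)).$$

These multipliers remain bounded as $y\to y_0$, since otherwise a normalized limit would be a nonzero vector of $L\cap\sigma_\Omega(p_0)$. Each cluster point $l$ satisfies $x_0+l-p_0\in W$, so $l=0$. Hence $p(y)=\rho_\Omega(x_0+l(y))$ with $l(y)\to0$. By the choice of $x_0$, it follows that $\sigma_\Omega(p(y))\to\sigma_\Omega(p_0)$.

Choose a unit vector $\xi$ with $-\xi$ in the relative interior of $\sigma_\Omega(p_0)$. For $y$ near $y_0$, the projection of $\sigma_\Omega(p(y))$ onto $W$ contains a fixed ball of $W$ about $-\xi$, say of radius $c$. The projected vectors are normal to $\Omega_y$ at $p(y)$, and this gives (1). So we have a sharp chart on a small ball $Y$ about $y_0$.

For each $y$, the sets $(\Omega_y-p(y))/s$ converge to the tangent cone of the fibre as $s\downarrow0$. Hence, for fixed $j$, the measurable functions

$$e_j(y,s)=\frac1s\max\big\{\operatorname{dist}(2x-p(y),\Omega_y):\ x\in\Omega_y,\ \|x-p(y)\|\le js\big\}$$

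tend to zero pointwise as $s\downarrow0$. Choose $s_j$ so that $G_j=\{y\in Y:e_j(y,s_j)\le1/j\}$ satisfies $|Y\setminus G_j|\le2^{-j}$.

Apply Proposition 3.4 with any compact $S\subset Y$ of positive measure. For $\eta$ near $0$, parts (i) and (iii) give

$$2X'-P(\eta)\in D_\eta\qquad(X'\in D_\eta).$$

Thus $D_\eta$ is a cone with vertex $P(\eta)$, and no other point of it is extreme in $D$.

The function $\eta\mapsto\langle\xi,P(\eta)\rangle$ is finite and convex near $0$, hence locally bounded. Taking $X'=\eta$ in (3) shows that $P(\eta)$ is bounded near $0$.

On the other hand, $D_0$ is a cone with interior in $W$ that contains no line. Since $\dim W\ge2$, its relative boundary is unbounded. A sufficiently distant point of that boundary lies in $\partial D$ and has no extreme point of $D$ near it. This contradicts Lemma 3.1(ii). ∎

## 5 The B-subderivative of the Projector and Strong Stability.

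We now show that both bounds in Remark 2.5 are attained everywhere outside $K\cup K^\circ$.

**Theorem 5.1.** *Let $K$ be exotic. For every $x\notin K\cup K^\circ$, both $P_{\min}(x)$ and $P_{\max}(x)$ belong to $\partial_B\rho_K(x)$. Also $P_{\min}(x)\in\partial_B\rho_K(x)$ for $x\in\partial K\setminus\{0\}$.*

*Proof:* The points $x\notin K\cup K^\circ$ are exactly those with

$$x^+=t(b,1),\qquad x^-=(\omega,-\langle\omega,b\rangle),$$

where $t>0$, $b\in\partial\Omega$ and $0\ne\omega\in\sigma_\Omega(b)$.

Suppose first that $b$ is flat. Then $\operatorname{dist}(x^++v,K)=o(\|v\|^2)$ for $v\perp x^-$. For small $w$, the projection of $x+w$ onto the half-space $\{z:\langle x^-,z\rangle\le0\}$ is $z_w=x^++P_{\max}(x)w$. This half-space contains $K$, so

$$\|\rho_K(x+w)-z_w\|^2\le\operatorname{dist}(x+w,K)^2-\|x+w-z_w\|^2 .$$

The right side is $o(\|w\|^2)$, because $\operatorname{dist}(z_w,K)=o(\|w\|^2)$. Hence $D\rho_K(x)=P_{\max}(x)$.

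By Theorem 4.3, applied near $b+\omega$, every pair $(b,\omega)$ is a limit of such pairs with $b$ smooth. By Theorem 4.2, a smooth point is a limit of flat points, and their unit normals converge to its unique unit normal. So $D\rho_K=P_{\max}$ on a dense subset of the complement of $K\cup K^\circ$. Since $P_{\max}$ is continuous on that complement, $P_{\max}(x)\in\partial_B\rho_K(x)$ throughout it.

By Fact 2.7(iv), the same conclusion applies to $\rho_{K^\circ}=\mathrm{id}-\rho_K$. It gives $I-P_{\min}(x)\in\partial_B\rho_{K^\circ}(x)$, that is, $P_{\min}(x)\in\partial_B\rho_K(x)$.

Finally, approach $x\in\partial K\setminus\{0\}$ along a normal ray, and use that $\partial_B\rho_K$ has closed graph. ∎

**Theorem 5.2.** *Let $K$ be exotic.*

(i) *$\rho_K$ is semismooth at $x$ if and only if $x\in\operatorname{int}K\cup\operatorname{int}K^\circ\cup\{0\}$.*

(ii) *The points outside $K\cup K^\circ$ at which $\rho_K$ is directionally differentiable form a meagre set.*

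*Proof:* (i): Sufficiency is in Remark 2.5. Suppose that $\rho_K$ is semismooth at some other point $x$.

If $x\notin K\cup K^\circ$, choose a unit vector $w$ orthogonal to $x^+$ and $x^-$, which is possible since $n\ge3$. Apply Definition 2.1 at $x+tw$ with the two matrices of Theorem 5.1, and subtract. This gives

$$\big(P_{\max}(x+tw)-P_{\min}(x+tw)\big)w\to0\qquad(t\to0).$$

But the limit is $w$, a contradiction.

If $x\in\partial K\setminus\{0\}$, choose $x_k\to x$ in $\partial K\setminus\{x\}$ with the same last coordinate as $x$. Semismoothness gives

$$(I-P_{\min}(x_k))(x_k-x)=o(\|x_k-x\|).$$

Hence every limiting direction of $x_k-x$ is parallel to $x$. This is impossible, since such a direction has last coordinate zero and $x$ does not.

The case $x\in\partial K^\circ\setminus\{0\}$ follows by exchanging $K$ and $K^\circ$.

(ii): Let $\Delta_t(x)$ be the matrix with columns $(\rho_K(x+te_i)-\rho_K(x))/t$. Every point of directional differentiability lies in one of the closed sets

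$$F_k=\{x:\|\Delta_s(x)-\Delta_t(x)\|\le1/3\ \text{ for all }0<s,t\le1/k\},$$

where the norm is the operator norm. If $x\notin K\cup K^\circ$ were interior to $F_k$, all of $\partial_B\rho_K(x)$ would lie within $1/3$ of $\Delta_{1/k}(x)$. This contradicts Theorem 5.1, since $\|P_{\max}(x)-P_{\min}(x)\|=1$. ∎

**Corollary 5.3.** *For an indecomposable divisible cone $K\subset\mathbf R^n$ with $n\ge3$, the following are equivalent.*

(1) *$K$ is symmetric.*

(2) *$\rho_K$ is semismooth everywhere.*

(3) *$\rho_K$ is semismooth at one point outside $\operatorname{int}K\cup\operatorname{int}K^\circ\cup\{0\}$.*

(4) *$\rho_K$ is directionally differentiable on a nonmeagre set outside $K\cup K^\circ$.*

*Proof:* A symmetric cone is semialgebraic. Its projector is thus a semialgebraic Lipschitz map, and such maps are semismooth and directionally differentiable [6]. So (1) implies the other statements. Theorem 5.2 gives the converses. ∎

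We return to the programs $\mathbf{Pro}(f,h;K)$.

**Theorem 5.4.** *Let $K$ be exotic.*

(i) *The inclusion in Condition 2.4 fails at every $x$ with $x^+\in\partial K\setminus\{0\}$.*

(ii) *Let $\ell\ge2$, and let $(x,\lambda)$ be a stationary point of $\mathbf{Pro}(f,h;K)$ with $x^+\in\partial K$. Then $\partial_B\psi(x,\lambda)$ contains a singular matrix. In particular, coherent orientation fails, and $\psi$ has no Lipschitz local inverse there.*

(iii) *Every smooth point $p\in\partial K$ is a strongly stable stationary solution of a program with a linear objective and $n-1$ affine equations that satisfies Condition 2.3. Coherent orientation fails at this solution, and at the nearby solution of every sufficiently small perturbation.*

*Proof:* (i): The kernel of $P_{\min}(x)$ has dimension $n-1$. If it lay in $\mathbf R\sigma_K(x^+)$, with $x^+=t(b,1)$, then $\sigma_\Omega(b)$ would have interior in $\mathbf R^d$. The open set $b+\operatorname{int}\sigma_\Omega(b)$ would project to the nonsmooth point $b$, contrary to Theorem 4.3.

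(ii): There is $C\in\partial_B\rho_K(x)$ of rank at most one. If $x^+\ne0$, take $P_{\min}(x)$. If $x^+=0$, take the zero matrix, approaching $x$ from $\operatorname{int}K^\circ$. The map $\psi$ is differentiable wherever $\rho_K$ is. Passing to the limit, we obtain a matrix in $\partial_B\psi(x,\lambda)$ whose last $\ell$ rows are $(Dh(x^+)C,\ 0)$. These rows have rank at most one.

(iii): Let $\nu$ be the unit normal at $p$. Choose $e\in\operatorname{int}K$ and an $(n-1)\times n$ matrix $A$ with kernel $\mathbf Re$. Put

$$f(x)=-\langle\nu,x\rangle,\qquad h(x)=A(x-p).$$

Since $\langle\nu,e\rangle<0$, the feasible set is $\{p+te:t\ge0\}$, and its only point on $\partial K$ is $p$. Condition 2.3 holds because $\nu\notin e^\perp=\operatorname{range}A^T$.

Fix a closed ball $U$ centred at $p$, and let $(f',h')$ be close to $(f,h)$ in $C^2(U)$. The difference of two distinct zeros of $h'$ in $U$ is nearly parallel to $e$, so it lies in $\pm\operatorname{int}K$. Hence at most one such zero lies on $\partial K$.

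By the implicit function theorem, the zeros include an arc close to a fixed segment of $p+\mathbf Re$ centred at $p$. One end of this arc lies outside $K$ and the other in $\operatorname{int}K$. So there is exactly one zero $p'\in U\cap\partial K$, and $p'\to p$ as the perturbation tends to zero.

At a feasible $z\in U$, the kernel of $Dh'(z)$ is spanned by a vector $e'\in\operatorname{int}K$ near $e$, and $Df'(z)e'>0$. The point $z$ is a stationary solution exactly when

$$Df'(z)e'+\langle\nu',e'\rangle=0\quad\text{for some }\nu'\in\sigma_K(z).$$

This is impossible at interior points. It is solvable at $p'$, because every nonzero normal satisfies $\langle\nu',e'\rangle<0$. Thus $p'$ is the only stationary solution in $U$, and $p$ is strongly stable. Since $p'\in\partial K$ and $n-1\ge2$, part (ii) applies to each of these programs. ∎

## 6 Conclusions.

Among indecomposable divisible cones in dimension at least three, the projector is either semismooth everywhere or semismooth only where every conic projector is. The first case consists exactly of the symmetric cones. In the second case the regular boundary condition fails, and coherent orientation is no longer necessary for strong stability under LICQ. No small perturbation of the programs in Theorem 5.4(iii) restores it.

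The cause is geometric. Almost every boundary point of a base is flat, and the same holds for the polar cone. The normals at these points approximate all normals. Consequently, at every point outside $K\cup K^\circ$, the B-subderivative records both zero and infinite curvature in all $n-2$ directions.
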